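# The Cost of Decoding One Support Vector at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A length-$N$ sequence can be described by its supports, the sets of positions of its symbols. When no symbol is likely, coding the supports separately costs about $\log_2e\approx1.44$ bits per symbol above the entropy. We prove that this loss is unavoidable if each support must be cheap to read. Consider an i.i.d. source with min-entropy $h\to\infty$ and alphabet size $L=o(N)$. Suppose that each support is decoded from a shared header of $o(N)$ bits and at most $d$ packets, and that the decoders together read at most $\lambda hN$ packet bits. If $d\lambda\le h^{1/8}$, the redundancy is at least $\log_2e-o(1)$, however the packets mix the data. The same proof shows that storing a permutation of $n$ elements for access by $(\log n)^{1/17}$ nonadaptive probes to $O(\log n)$-bit words takes $n\log_2n-o(n)$ bits. With unlimited $d$, the least asymptotic redundancy of a uniform source on a large alphabet is between orders $\lambda^{-2}$ and $\lambda^{-1}$ for $2\le\lambda\le L^{1-\varepsilon}$.

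**Keywords:** Data compression, support coding, selective decoding, redundancy, lower bounds

## 1. Introduction

Users of compressed data often need the positions of one value, such as a quantization level in a model or a word in a text. Inverted indexes meet this need by compressing each list of positions on its own [3], classically with Golomb's run-length code [2]. They ignore the fact that the lists are disjoint, and on a large, flat alphabet this costs $\log_2e$ bits per symbol.

Woldemariam, Liu and Scaglione [1] use this disjointness in a low-complexity universal code. They send the type and then the run lengths of each support vector, after deleting the positions taken by earlier supports. For a large uniform alphabet, the deletion lowers their rate bound by $\log_2e$ in the limit. It also makes each support depend on all the earlier ones. This raises the question of whether another code could keep some of the saving while leaving each support cheap to decode.

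Tradeoffs between storage and selective retrieval go back to the Gray–Wyner network [4] and to Nayak, Ramaswamy and Rose [5]. The closest lower bounds concern permutations, where each support is a single position. Following Viola [7], Yu and Zhan [8] showed that $o(\log n/\log\log n)$ nonadaptive probes force $n^{1-o(1)}$ redundant bits. Alekseev et al. [9] obtained $n^{1-O(\varepsilon)}$ redundant bits for $n^\varepsilon$ nonadaptive probes, and $n^{\Omega(1)}$ for $(\log n)^{1/2-\varepsilon}$ adaptive probes. With $O(\log n/\log\log n)$ adaptive probes, $o(n)$ redundant bits suffice [6]. These bounds leave open whether a few overlapping packets can recover a constant part of the loss.

We show that they cannot. Let $h$ be the min-entropy of an i.i.d. source with $L=o(N)$, let $d$ bound the packets read per support, and let $\lambda hN$ bound the total packet bits read. If $h\to\infty$, $d\lambda\le h^{1/8}$, and the shared header has $o(N)$ bits, then the whole $\log_2e$ is lost (Theorem 1). This also determines the redundancy of permutations, with its leading constant, for up to $(\log n)^{1/17}$ nonadaptive word probes. Some limit on $d$ is necessary, since coding the supports of length-$k$ blocks divides the loss by $k$. Even without that limit, reaching the entropy of a uniform source requires $\lambda\ge L^{1-o(1)}$ (Theorem 2).

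The main proof resamples the packets one at a time and measures the entropy gained when disjointness is forgotten. It borrows the random order from Radhakrishnan's proof of Bregman's theorem [10], the splitting of a random set into a core and a spread part from sunflower arguments [11], and the conditioning on heavily read cells from [7, 9].

## 2. Problem Formulation

Logarithms are to base 2, and $[N]=\{1,\dots,N\}$. Let $\mathbf x=(x_1,\dots,x_N)$ be i.i.d. with probability mass function $f$ on $L$ symbols, and let $h=-\log\max_\ell f_\ell$. The support of $\ell$ is $S_\ell=\{n:x_n=\ell\}$, with indicator vector $\mathbf s_\ell$. The type is the vector of counts $t_\ell=|S_\ell|$.

A *packet code* maps $\mathbf x$ to a header $\Omega$ and packets $W_1,\dots,W_m$. The header determines $m$ and the nonempty set $U_c$ of decoders that read packet $c$. Decoder $\ell$ must recover $S_\ell$ without error from $\Omega$ and the tuple $V_\ell$ of packets that it reads. The encoder and decoders are arbitrary functions and may depend on $f$. The *rate* $R$ and *read cost* $A$ are given by
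$$
\begin{aligned}
NR&=H(\Omega)+\mathbb E_\omega\sum_cH(W_c\mid\Omega=\omega),\\
NA&=\mathbb E_\omega\sum_c|U_c|\,H(W_c\mid\Omega=\omega).
\end{aligned}
$$
For prefix-free encodings, these are lower bounds on the expected numbers of bits stored and read. Reading the header is free.

For $d,\lambda\ge1$, a *$(d,\lambda)$-code* is one in which every decoder reads at most $d$ packets and $A\le\lambda h$. An adaptive choice among $m$ packets fits this model by adding $O(dL\log(m+1))$ header bits that record the choices. Our goal is to bound the redundancy $R-H(f)$.

We use standard entropy inequalities [12] and the variational inequality
$$
\mathbb E_P\log g\le D(P\|Q)+\log\mathbb E_Q\,g\qquad(g\ge0).\tag{1}
$$
We also use the fact that, for every event $E$,
$$
D(P\|Q)\ge P(E)\log\frac1{Q(E)}-1.\tag{2}
$$

## 3. Proposed Method

We first describe the code behind the upper bounds, and then the resampling procedure behind Theorem 1.

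**Block support coding.** This is the usual inverted index applied to blocks. Cut $\mathbf x$ into $N'=\lfloor N/k\rfloor$ blocks of length $k$. The header holds the leftover symbols and the count $t_b$ of each block value $b$. Packet $b$ specifies the blocks equal to $b$ in $\lceil\log\binom{N'}{t_b}\rceil$ bits. Decoder $\ell$ reads the packets of all $b$ that contain $\ell$. The case $k=1$ is separate coding.

**Local systems.** A *$(d,B)$-system* consists of finite random variables $W=(W_1,\dots,W_m)$ and maps $Y_\ell$ with the following properties.

- Each $Y_\ell$ is defined on the product of the ranges of the $W_c$, and always outputs a subset of $[N]$ of a fixed size $t_\ell$.
- Each $Y_\ell$ reads a fixed set of at most $d$ packets, and each packet has at most $B$ readers.
- The sets $Y_\ell(W)$ almost surely partition $[N]$.

Let $\mathbf x$ be the sequence with these supports. Let $\mu=\prod_c\mu_c$ be the product of the marginals of $W$, and put
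$$
\Delta=D(P_W\|\mu)=\sum_cH(W_c)-H(W).
$$

Call two packets adjacent if they have a common reader. A ball of radius $r$ in this graph has at most $(dB)^r$ packets. Greedy coloring therefore divides the packets into $\chi=(dB)^6$ numbered *classes*, possibly empty, within which all distances exceed 6. Each decoder reads at most one packet per class. The balls $\Lambda_c$ of radius 3 around the packets of one class are disjoint.

**Cores.** An *item* of a state $w$ is a pair $(\ell,n)$ with $n\in Y_\ell(w)$. Let $E_c(w)$ be the set of items of the readers of $c$. Its size $k_c$ does not depend on $w$, and $\sum_ck_c\le dN$. With the other packets fixed, let $\pi(I)$ be the probability that $I\subseteq E_c$ when packet $c$ is drawn from $\mu_c$.

Fix a positive integer $a$. The *core* $I_c(w)$ is the subset $I\subseteq E_c(w)$ that maximizes $2^{a|I|}\pi(I)$, with ties broken by a fixed order. Maximality gives
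$$
\pi(I_c)\ge2^{-ak_c},\qquad
\pi(I_c\cup I')\le2^{-a|I'|}\pi(I_c)\quad\text{for }I'\subseteq E_c(w)\setminus I_c.\tag{3}
$$
Since $\sum_I\pi(I)=2^{k_c}$, at most $2^{(a+1)k_c}$ cores are possible once the other packets are fixed.

**Labels.** The *label* of an item $(\ell,n)$ is the first packet $c$ read by $\ell$, in class order, whose core omits the item. If there is none, the label is $\infty$. Let $J_c(w)$ be the set of items labeled $c$.

Call a decoder *near* $c$ if it reads a packet at distance at most 1 from $c$. A core depends only on packets within distance 1. Hence $w_c$ affects only the labels of decoders near $c$, and these labels are determined by $w$ on $\Lambda_c$. If $k'_c$ is the number of items of decoders near $c$, then $\sum_ck'_c\le d^2BN$.

**Resampling.** The *signature* at $c$ consists of $I_c(w)$, the labels of the items in it, and the labels of all items of nearby decoders that do not read $c$. Each packet also receives a *shade* $\sigma(c)\in[G]$, to be chosen later.

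> **Algorithm 1: Resampling the packets.**
>
> 1. Start from $w=W$.
> 2. Visit the packets by increasing class, and within a class by increasing shade.
> 3. At packet $c$, replace $w_c$ by a fresh draw from $\mu_c$, conditioned on leaving the signature at $c$ unchanged.

Each step preserves the measure $\mu$. The procedure also has the following invariant.

**(I)** Just before step $c$, the items labeled by $c$ or by a later packet are the same as in $W$, and have the same labels.

Indeed, a step preserves the items of non-readers and the items in its core, with their labels. Any other item, before or after the step, belongs to a reader and lies outside the core. Its label is therefore the current packet or an earlier one.

## 4. Asymptotic Analysis

**Bit analysis of the block code.** We have $\log\binom{N'}{t_b}\le t_b\log(eN'/t_b)$, and the expected empirical entropy of the blocks is at most $kH(f)$. Every packet has at most $k$ readers. Thus
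$$
R\le H(f)+\frac{\log e}{k}+o(1),\qquad A\le kR.\tag{4}
$$
This holds as $N\to\infty$ with $L$ and $k$ fixed. For $k=1$ it holds whenever $L=o(N)$, since the type then takes at most $\log\binom{N+L}{L}=o(N)$ bits. The code does not use $f$.

**Few packets per support.** Our main result shows that the rate of separate coding cannot be improved in this regime.

**Theorem 1.** *Consider a sequence of i.i.d. sources and $(d,\lambda)$-codes with $h\to\infty$, $L=o(N)$, $H(\Omega)=o(N)$ and $d\lambda\le h^{1/8}$. Then*
$$
R\ge H(f)+\log e-o(1).
$$

We deduce it from a statement about local systems.

**Proposition 1.** *Let $G\ge4$ and $B\ge2$ be integers. Put $\varepsilon=1/G$, $\chi=(dB)^6$ and $a=\lceil\chi\log^2(\chi/\varepsilon)/\varepsilon\rceil$. Suppose that a $(d,B)$-system satisfies $D(P_{\mathbf x}\|f^N)\le\varepsilon^3hN$, where $f$ has min-entropy $h\ge da/\varepsilon^3$. Then*
$$
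\Delta\ge N\bigl(\log e-O(\varepsilon\log(1/\varepsilon))\bigr),
$$
*with an absolute implied constant.*

*Proof.* We may assume $\Delta\le2N$. In the initial state $W$, let $T_n\in[\chi]\cup\{\infty\}$ be the class of the label of $(x_n,n)$. When $T_n$ is finite, let $\sigma_n$ be the shade of that label, and otherwise put $\sigma_n=1$. The vector $T=(T_n)$ does not depend on the shades.

*Step 1: Few items are labeled $\infty$.* Let $K$ be the set of these items in $W$, and put $\varphi=\mathbb E|K|/N$. Let $W^{-j}$ denote the packets outside class $j$. Han's inequality and subadditivity give
$$
\sum_jH(W^{-j}\mid K)\ge(\chi-1)H(W\mid K),\qquad
\sum_jH(W^{-j})\le(\chi-1)\sum_cH(W_c).
$$
Sum the identity $H(K\mid W^{-j})=H(K)+H(W^{-j}\mid K)-H(W^{-j})$ over $j$. Since $K$ is a function of $W$, we obtain
$$
H(K)\le\sum_jH(K\mid W^{-j})+(\chi-1)\Delta.
$$

Given $W^{-j}$, the cores of class $j$ have entropy at most $(a+1)\sum_{c\text{ in class }j}k_c$. These cores, together with the items of decoders that read no packet of class $j$, form a set of at most $N$ items containing $K$. Another $N$ bits specify $K$. Therefore
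$$
H(K)\le(a+1)dN+3\chi N\le5daN.
$$

Given $K$, the sequence $\mathbf x$ lies in a set of $f^N$-measure at most $2^{-h|K|}$. Hence
$$
h\varphi N\le\mathbb E\,D(P_{\mathbf x\mid K}\|f^N)\le H(K)+\varepsilon^3hN,
$$
and so $\varphi\le6\varepsilon^3$.

*Step 2: Choice of shades.* Let $p_n$ be the conditional law of $x_n$ given $(T,x_{<n})$. Call a symbol large if its $p_n$-probability exceeds $2^{-h/2}$. The large symbols have total $f$-probability at most $2^{-h/2}$. The chain rule gives
$$
\sum_n\mathbb E\,D(p_n\|f)\le\varepsilon^3hN+N\log(\chi+1).
$$
By (2), the expected $p_n$-mass of the large symbols, summed over $n$, is $O(\varepsilon^3N)$.

When $T_n<\infty$, let $\zeta_n$ be the total variation distance between the law of $\sigma_n$ given $(T,x_{<n})$ and the uniform law on $[G]$. Otherwise put $\zeta_n=0$. If $T_n=j$, then $\sigma_n$ is the shade of the unique class-$j$ packet read by decoder $x_n$.

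Draw the shades independently and uniformly. The symbols that are not large contribute mass at most $B2^{-h/2}$ to any packet. Their total mass on one shade therefore has variance at most $\varepsilon B2^{-h/2}$. On average over the shades, $\zeta_n$ is then at most the mass of the large symbols plus $(B2^{-h/2}/\varepsilon)^{1/2}$. The latter term is $O(\varepsilon^3)$, because $h\ge B/\varepsilon^4$. We fix shades for which
$$
\sum_n\mathbb E\,\zeta_n=O(\varepsilon^3N).\tag{5}
$$

*Step 3: The gain from resampling.* Run Algorithm 1, and follow the divergence from $\mu$ of the conditional law of the state given $T$. Its average starts at $\Delta+H(T)$ and remains nonnegative.

Let $\delta_c$ be the average decrease at step $c$. By the chain rule, $\delta_c$ is the expected divergence between two laws of $w_c$. The first is its actual law given $T$, the other packets and the signature. The second is the resampling law. We have
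$$
\Delta+H(T)\ge\sum_c\delta_c.\tag{6}
$$

For a class $j$ and a shade $s$, define $F_{j,s}=\{n:T_n=j,\ \sigma_n\le s\}$ and
$$
q_{n,j}=\Pr(T_n=j\mid T_{<n}),\qquad
r_{n,j,s}=\Pr(n\in F_{j,s}\mid T,\ F_{j,s}\cap[n-1]).
$$
Give position $n$ the weight
$$
g_{n,j,s}=\frac{\mathbf 1\{n\in F_{j,s}\}}{(q_{n,j}+\varepsilon/\chi)(r_{n,j,s}+\varepsilon)}\le\Gamma,
\qquad\text{where }\Gamma=\chi/\varepsilon^2.
$$
For every fixed $P\subseteq[N]$,
$$
\mathbb E\prod_{n\in P}g_{n,j,s}\le1.\tag{7}
$$
To see this, first condition on $T$ and average the factors $\mathbf 1\{n\in F_{j,s}\}/(r_{n,j,s}+\varepsilon)$ in decreasing order of $n$. Their product has conditional mean at most $\prod_{n\in P}\mathbf 1\{T_n=j\}$. Then average over $T$ in the same way.

Let $c$ have class $j$ and shade $s$, and write $\Xi=(T,F_{j,s})$. The set $F_{j,s}$ is obtained from $\{n:T_n=j\}$ by deleting the positions whose labels have class $j$ and a shade above $s$. Those items belong to non-readers of $c$. By (I), the set $F_{j,s}$ is therefore determined at step $c$ by $T$, the other packets and the signature.

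We may thus apply (1) to $\delta_c$ with the test function $\prod_{(\ell,n)\in J_c(w)}g_{n,j,s}$. Let $Z_c$ be its mean under the resampling law. By (I), the actual value of $J_c$ at this step is $J_c(W)$. Summing over $c$ gives
$$
\sum_c\delta_c\ge\sum_n\mathbb E\bigl[\mathbf 1\{T_n<\infty\}\log g_{n,T_n,\sigma_n}\bigr]-\sum_c\mathbb E\log Z_c.\tag{8}
$$

We bound the contributions of the two factors in $g$ separately. Replacing $q_{n,j}$ by $q_{n,j}+\varepsilon/\chi$ costs at most $\varepsilon\log e$ per position. By concavity, the omitted value $T_n=\infty$ accounts for at most $N\varphi\log(1/\varphi)$ of $H(T)$. The factors involving $q$ therefore contribute at least $H(T)-O(\varepsilon N)$.

For the other factors, $F_{j,s}\cap[n-1]$ is a function of $(T,x_{<n})$. The tower property gives
$$
\mathbb E\bigl[\mathbf 1\{T_n=j\}\,|r_{n,j,s}-s\varepsilon|\bigr]\le\mathbb E\bigl[\mathbf 1\{T_n=j\}\,\zeta_n\bigr].
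$$
The map $r\mapsto\log(r+\varepsilon)$ is $O(1/\varepsilon)$-Lipschitz, and there are $1/\varepsilon$ shades. Replacing each $r_{n,j,s}$ by $s\varepsilon$, and then $\sigma_n$ by a uniform shade, thus costs $O(\varepsilon^{-2})\sum_n\mathbb E\zeta_n$. This is $O(\varepsilon N)$ by (5). What remains is
$$
(1-\varphi)\frac NG\sum_{s=1}^G\log\frac G{s+1}=N\bigl(\log e-O(\varepsilon\log(1/\varepsilon))\bigr),
$$
by Stirling's formula. The terms $H(T)$ in (6) and (8) cancel, leaving
$$
\Delta\ge N\bigl(\log e-O(\varepsilon\log(1/\varepsilon))\bigr)-\sum_c\mathbb E\log Z_c.\tag{9}
$$

*Step 4: The normalizers are small.* At step $c$, let $\Theta$ consist of the signature and the packets in $\Lambda_c\setminus\{c\}$. It determines the resampling law of $J_c$, so $Z_c=Z(\Theta,\Xi)$.

Let $e_c$ be the average divergence from $\mu$ of the state restricted to $\Lambda_c$ just before step $c$, conditional on $(T_n,\sigma_n)_{n\le N}$. Since $\Theta$ is a function of this restriction, $I(\Theta;\Xi)\le e_c$. The balls of one class are disjoint, and each is unchanged by the other steps of that class. Divergence from a product measure is superadditive, and resampling never increases it. Applying this at the start of each class gives
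$$
\sum_ce_c\le\chi\bigl(\Delta+N\log((\chi+1)G)\bigr)=O\bigl(N\chi\log(\chi/\varepsilon)\bigr).\tag{10}
$$

Let $\kappa\ge1$ be $\pi(I_c)$ divided by the $\mu_c$-probability of the current signature, with the other packets fixed. It is a function of $\Theta$. At most $(d+1)^{k'_c}$ signatures share a core, so $\mathbb E_\mu\kappa\le(d+1)^{k'_c}2^{k_c}$. By (1),
$$
\mathbb E\log\kappa\le e_c+k_c+k'_c\log(d+1).\tag{11}
$$

Fix $\Theta$, and draw $J$ from the resampling law of $J_c$. It is disjoint from the core, so (3) gives $\Pr(I'\subseteq J)\le\kappa2^{-a|I'|}$ for every set $I'$ of items. Let $P$ be any set of at most $ak_c$ positions, and let $u$ count the items of $J$ located in $P$. Expanding $(1+2^{a/2})^u$ over subsets of $U_c\times P$, we get
$$
\mathbb E\,2^{au/2}\le\sum_{I'\subseteq U_c\times P}2^{a|I'|/2}\Pr(I'\subseteq J)
\le\kappa(1+2^{-a/2})^{aBk_c}\le\kappa2^{k_c}.
$$
The last step uses $a\ge\max(B,64)$. Put $\alpha=2\log\Gamma/a$, so that $1/a\le\alpha\le1$. Jensen's inequality yields
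$$
\mathbb E\,\Gamma^u\le(\kappa2^{k_c})^\alpha.\tag{12}
$$

Let $\Xi'$ be an independent copy of $\Xi$. Expand $Z(\Theta,\Xi')^a$ using $a$ independent draws of $J$. Bound every repeated occurrence of a position by $\Gamma$, and apply (7) to the first occurrences. A draw has at most $k_c$ items with distinct labels as items, but two of them may share a position, so we define the test function more precisely as the product over the *distinct positions* occupied by $J_c(w)$. This does not alter (8), because the positions in $J_c(W)$ are distinct. Repetitions then arise only between different draws. Applying (12) to each draw, with $P$ the set of positions of the earlier draws, gives
$$
\mathbb E_{\Xi'}Z(\Theta,\Xi')^a\le(\kappa2^{k_c})^{\alpha a}.
$$
Now apply (1), conditionally on $\Theta$, to the function $Z^a$. It follows that
$$
\mathbb E\log Z_c\le\frac{I(\Theta;\Xi)}a+\alpha(\mathbb E\log\kappa+k_c)
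\le\alpha\bigl(2e_c+2k_c+k'_c\log(d+1)\bigr).
$$
By (10) and the bounds on $\sum_ck_c$ and $\sum_ck'_c$, the sum over $c$ is $O(N\chi\log^2(\chi/\varepsilon)/a)=O(\varepsilon N)$. Substituting into (9) proves the proposition. ∎

*Proof of Theorem 1.* The only properties of the source that we use are $D(P_{\mathbf x}\|f^N)\le2N$ and that the type has entropy $o(N)$.

Fix $\varepsilon=1/G$ and put $B=\lceil\lambda/\varepsilon^4\rceil$. Call a packet heavy if it has more than $B$ readers. Given the header, the heavy packets have total entropy at most $NA/B\le\varepsilon^4hN$.

Let $\Omega'$ consist of the header, the type and the heavy packets. Conditional on a value of $\Omega'$, the other packets form a $(d,B)$-system. Here we extend each decoder to impossible inputs by letting it output a fixed set of size $t_\ell$. The remaining packets determine $\mathbf x$ and are determined by it, so these systems satisfy
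$$
\mathbb E\Delta\le NR-H(\mathbf x)+o(N).
$$
For large $h$, we also have
$$
\mathbb E\,D(P_{\mathbf x\mid\Omega'}\|f^N)=D(P_{\mathbf x}\|f^N)+H(\Omega')\le2\varepsilon^4hN.
$$
By Markov's inequality, the divergence hypothesis of Proposition 1 holds with probability at least $1-2\varepsilon$. Its other hypothesis holds for large $h$, since $d\lambda\le h^{1/8}$ implies $da=O_\varepsilon(h^{7/8}\log^2h)$. As $\Delta\ge0$ always,
$$
NR\ge H(\mathbf x)+N\bigl(\log e-O(\varepsilon\log(1/\varepsilon))-o(1)\bigr).
$$
Letting $\varepsilon\to0$ completes the proof. ∎

**Corollary 1.** *Suppose that permutations of $[n]$ are stored in a fixed number of $O(\log n)$-bit words, and that each value can be recovered by at most $(\log n)^{1/17}$ nonadaptive probes. Then the storage is at least $n\log n-o(n)$ bits.*

*Proof.* Let $\mathbf x$ be the inverse of a uniform permutation, and let $f$ be uniform on $[n]$. The type is constant, $h=\log n$, and $D(P_{\mathbf x}\|f^n)=\log(n^n/n!)\le2n$. Take the words that are ever probed as packets, with an empty header. Then $d\lambda=O(h^{2/17})$, which is at most $h^{1/8}$ for large $n$. The proof of Theorem 1 gives the lower bound $\log n!+n\log e-o(n)=n\log n-o(n)$. ∎

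When $n$ is a power of two, a plain array takes exactly $n\log n$ bits. The bound is therefore tight, although its range of probe counts is smaller than in [8, 9].

**Arbitrarily many packets per support.** By (4), a decoder that reads about $kL^{k-1}$ packets can escape Theorem 1. A polynomial tradeoff nevertheless persists until the read cost is nearly that of reading the whole codeword.

**Theorem 2.** *Fix $0<\varepsilon<1$. Let $f$ be uniform on $L\ge L_0(\varepsilon)$ symbols, and let $1\le\lambda\le L^{1-\varepsilon}$. For every $N$, every packet code with $A\le\lambda\log L$ and $H(\Omega)\le N/L$ satisfies*
$$
R\ge\log L+c\,\varepsilon^5/\lambda^2,
$$
*where $c>0$ is an absolute constant. If $\lambda\ge2$, then for all sufficiently large $N$ some such code has $R\le\log L+6/\lambda$.*

*Proof.* The upper bound is (4) with $k=\lfloor\lambda/2\rfloor$. For the lower bound, all entropies of packets and supports below are conditional on $\Omega$ unless $\Omega$ is displayed.

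Give the decoders independent uniform arrival times in $[0,1]$, and condition on these times. For decoder $\ell$, call a packet old if it has an earlier reader, and new otherwise. Let $O_\ell$ be its old packets, and let $\mathbf z$ indicate the positions of the earlier decoders' symbols. Put
$$
d_\ell=\sum_{c\text{ new}}H(W_c)-H(V_\ell\mid O_\ell)\ge0,\qquad
i_\ell=I(\mathbf s_\ell;\mathbf z\mid O_\ell).
$$
Every packet is new exactly once, and the packets of the earlier decoders determine $\mathbf z$. The chain rule therefore gives $N(R-\log L)\ge\sum_\ell(d_\ell+i_\ell)$.

Write $\mathbb E_\theta$ for the average over the other arrival times when $\ell$ arrives at time $\theta$. Set $\bar d(\theta)=\sum_\ell\mathbb E_\theta d_\ell$ and $\bar i(\theta)=\sum_\ell\mathbb E_\theta i_\ell$. Then
$$
N(R-\log L)\ge\int_0^1(\bar d+\bar i)\,d\theta.\tag{13}
$$
Let $B=4\lambda/\varepsilon$ and $\theta_0=\varepsilon/(4B)$, and fix $\theta\in[\theta_0/2,\theta_0]$.

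*Early arrivals have much left to learn.* Order the packets of $V_\ell$ with the heavy ones, those having more than $B$ readers, first. In this order, let $y_c=H(W_c)-H(W_c\mid\mathbf s_\ell,W_{<c})\ge0$. Then
$$
H(\mathbf s_\ell\mid O_\ell)+d_\ell=\sum_{c\text{ new}}H(W_c)-H(V_\ell\mid O_\ell,\mathbf s_\ell)\ge\sum_{c\text{ new}}y_c.
$$
Each light packet is new with probability at least $1-\theta B$. The sum of $y_c$ over the light packets is at least the entropy of $\mathbf s_\ell$ given all heavy packets. Summed over $\ell$, these entropies are at least $N(\log L-1-A/B)$. Hence
$$
\sum_\ell\mathbb E_\theta H(\mathbf s_\ell\mid O_\ell)+\bar d+\,0\;\ge\;N\bigl((1-\varepsilon/2)\log L-1\bigr).\tag{14}
$$

*Most positions may already be taken.* Let $p_n$ and $q_n$ be the probabilities that $s_\ell[n]=1$ and $z[n]=1$, given $(\Omega,O_\ell,s_\ell[{<}n],z[{<}n])$. Call $(\ell,n)$ bad if $q_n<\theta/8$. We claim that the expected number of bad pairs is at most $2N(A+2)$.

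Let $p_n^*$ be the law of $x_n$ given $(\Omega,V_\ell,x_{<n})$. It does not depend on the arrival times. Put $\gamma=\theta/(16\ln L)$. Call $n$ exposed if $p_n^*$ gives mass at least $1/2$ to the set consisting of $\ell$ and its atoms larger than $\gamma$. For large $L$ this set has at most $1+1/\gamma\le L/16$ symbols, so (2) gives $D(p_n^*\|f)\ge1$. By the chain rule, the expected number of exposed positions is at most $H(\Omega,V_\ell)$.

At an unexposed position, Chernoff's bound shows that the earlier decoders have $p_n^*$-mass below $\theta/4$ with probability at most $e^{-\theta/(16\gamma)}=1/L$. The number $q_n$ is a conditional expectation of this mass. If $q_n<\theta/8$, the mass is below $\theta/4$ with conditional probability at least $1/2$. Decoder $\ell$ thus has at most $2(H(\Omega,V_\ell)+N/L)$ bad positions on average. Summing over $\ell$ proves the claim.

*Avoiding taken positions costs information.* Let $M$ be the expected sum of $p_n$ over the pairs that are not bad. The expected sum over all pairs is $N$. Two indicators with means $p$ and $q$ that are never both 1 have mutual information at least $-\log(1-pq)\ge pq$. By the chain rule, $\bar i\ge M\theta/8$.

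A binary variable with mean $p$ has entropy at most $p\log(e/p)$. Applying the log-sum inequality separately to the bad pairs and to the others gives
$$
\sum_\ell\mathbb E_\theta H(\mathbf s_\ell\mid O_\ell,\mathbf z)\le M\log L+N\log\bigl(4e(A+2)\bigr).
$$
The last logarithm is at most $(1-\varepsilon)\log L+O(\log\log L)$. Comparing with (14), for large $L$ we obtain
$$
\bar d+\bar i+\frac{8\log L}{\theta}\,\bar i\ge\frac\varepsilon4N\log L.
$$
Hence $\bar d+\bar i\ge\varepsilon\theta N/36$. Integrating over $[\theta_0/2,\theta_0]$ in (13) gives $R-\log L\ge\varepsilon\theta_0^2/96$, where $\theta_0=\varepsilon^2/(16\lambda)$. ∎

A single packet read by every decoder reaches the entropy with $\lambda=L$. Thus, for uniform sources and $N\to\infty$, the read cost needed to reach the entropy is $L^{1+o(1)}$ as $L\to\infty$.

## 5. Numerical Results

The table evaluates the block code for a uniform source with $L=1024$, in the limit $N\to\infty$. Its exact redundancy is $k^{-1}(L^k-1)\log\frac{L^k}{L^k-1}$, and its read cost is $RL(1-(1-1/L)^k)$.

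| Code | Rate $R$ | Read cost $A$ | Packets per support |
|---|---|---|---|
| Separate supports | 11.44 | 11.4 | 1 |
| Blocks of length 2 | 10.72 | 21.4 | 2047 |
| Blocks of length 4 | 10.36 | 41.4 | $4.3\times10^9$ |
| One shared packet | 10.00 | 10240 | 1 |

Each saving over separate coding comes with either many packets or many bits read. The table only illustrates this tradeoff, since the lower bounds are asymptotic in the alphabet size.

## 6. Conclusion

For sources with large min-entropy, separate coding has the optimal rate, up to $o(1)$ bits per symbol, among codes with a small header and $d\lambda\le h^{1/8}$. Within this range, no mixing of packets recovers any constant part of the saving that comes from disjoint supports. For uniform sources and any number of packets, the redundancy falls only polynomially with the read cost up to $\lambda=L^{1-\varepsilon}$.

Three questions remain open here. We have not closed the gap between $\lambda^{-2}$ and $\lambda^{-1}$ in Theorem 2. We do not know how far the restriction $d\lambda\le h^{1/8}$ can be relaxed. Finally, the sharp constant in Corollary 1 is proved only for nonadaptive probes.
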